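# Public Messages Can Persuade Privately: Side Information in Strategic Communication with Many Receivers

Claude

*Autonomous unpublished manuscript*

*Abstract*—A transmitter observes a memoryless source, commits to a block code, and sends one public message to $K$ strategic receivers, each with its own side information (SI). Suppose first that alphabets are finite, costs are rational, the transmitter knows the SI, and no receiver's SI is a function of another's. We show that the limiting equilibrium outcomes are exactly the Bayes correlated equilibria, that is, all outcomes that private channels could produce. The Slepian–Wolf rate of full disclosure suffices for every one of them. Suppose next that the SI is unknown to the transmitter but degraded. For finite alphabets, we give a single-letter characterization of the achievable rates and posterior beliefs. For Gaussian sources with quadratic costs, the equilibrium is a convex program. It shows that knowledge of the SI can strictly help a transmitter facing two receivers, unlike one facing a single receiver. It also gives an exact test for optimality of uncoded transmission over a common Gaussian channel.

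## I. INTRODUCTION

Consider a transmitter that commits to an encoding strategy and then addresses an audience whose members hold different information and pursue their own objectives. It would like to tell each member something different, but all of them hear the same message. In a single play this restriction can be very costly [5]. We ask how much of it survives block coding.

Akyol, Langbort and Başar [1], [2] studied one receiver with side information (SI). In the quadratic-Gaussian (Q-G) setting, they found that the transmitter gains nothing from knowing the SI, and they left networked extensions open. With several receivers, the SI also decides who can understand the message. The transmitter's knowledge of it then matters greatly.

- **Known SI (Theorem 1).** For finite alphabets and rational costs, a public message does the work of private channels. The only restriction is that a receiver who knows another's SI also learns what the other is told. The equilibria we construct are exact, and the receivers may be playing a game with one another.
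- **Unknown noisy SI (Theorem 2).** For finite alphabets and full support, this power is lost. No receiver can be told everything while one whose SI has larger mutual information with the source is told nothing.
- **Degraded SI (Theorems 3–5).** For any number of receivers and any rate, we characterize the achievable beliefs for finite alphabets and the equilibrium in the Q-G setting.

The SI may have far less entropy than the recommendations to be hidden, so it cannot simply serve as a one-time pad. Reusing a short key is unsafe too, because a receiver can test candidate keys against its own SI. The code behind Theorem 1 publicly sorts almost all time slots into a bounded number of groups, on each of which all SI and all recommendations are constant. It hides only which group is which. This secret has bounded length, and the SI offers no statistics with which to attack it.

Le Treust and Tomala solved the one-receiver problem without SI [6] and with SI [7], and our converse in Theorem 3 adapts their auxiliary variable. Bou Rouphael and Le Treust treated two decoders served by common and private links [8], [9]. The rate expression in Theorem 3 is that of Heegard and Berger [10]. There, a decoder that learns more than intended does no harm, whereas here every belief must be controlled. Such control has been studied for a single adversary [15], [16] and for scalar Gaussian codes [17].

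Encrypting recommendations is an established idea. Lehrer and Sorin [11] use private inputs from the players. Babichenko et al. [12] use channels seen by subsets of the receivers, and we borrow their use of one-time pads and a dominance order. The recent paper [13] gives conditions for public and private communication to be equivalent in a single Bayesian game. Theorem 1 instead works with finite types and a limited rate, by linking independent copies in the spirit of [14]. That a very short key can defeat a per-letter adversary without SI is due to Schieler and Cuff [15].

## II. PRELIMINARIES

### A. Notation

Logarithms are base 2, $\|P-Q\|$ is total variation distance, and $\preceq$ between matrices is the semidefinite order. We write $U_{\le k}=(U_1,\dots,U_k)$, and $W^{n\setminus i}$ for $W^n$ without slot $i$. The set of sequences of type $t$ is $T_t$, so $\log|T_t|=nH(t)+O(\log n)$. Standard coding theorems are used as in [22].

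### B. Model

The tuples $(S_i,W_{1,i},\dots,W_{K,i})$ are i.i.d. A *code* is a stochastic map from $S^n$ to a message $M$ in a finite set $\mathcal M$, and its rate is $\frac1n\log|\mathcal M|$. Receiver $k$ knows the code and observes $(M,W_k^n)$. Its *belief* in slot $i$ is
$$\beta_{k,i}=\Pr\{S_i\in\cdot\mid M,W_k^n\}.$$
The transmitter *knows the SI* if $W_k=f_k(S)$ for all $k$. This does not restrict the joint law, since the SI can be appended to the state.

A quantity is *achievable at rate $R$* if it is a limit along codes with $n\to\infty$ whose rates have upper limit at most $R$. By a diagonal argument, achievable sets are closed.

### C. An Overview of Point-to-Point Results and Tools

In [1], one receiver estimates $X$, while the transmitter wants the estimate to be near $X+\theta$. All variables are jointly Gaussian. Theorems 6 and 8 of [1] state that giving the SI to the transmitter changes nothing, without and with a rate constraint. Theorem 9 of [1] states a matching condition for optimality of uncoded transmission.

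We use two standard facts.

**Fact 1.** *If two laws of $(S,T)$ satisfy $\|P-Q\|\le\epsilon$, and $|\varphi|\le1$, then*
$$\mathbb E_P\big|\mathbb E_P[\varphi(S)|T]-\mathbb E_Q[\varphi(S)|T]\big|\le4\epsilon.$$

To see this, multiply $\varphi(S)-\mathbb E_Q[\varphi(S)|T]$ by the sign of the difference above, and compare its means under $P$ and $Q$.

**Fact 2** (leftover hashing; see [18]). *Let $U$ be finite-valued and $V$ arbitrary. Let $c$ be an independent, uniformly random map into $b$ bins. For every $x>0$, replacing $c(U)$ by an independent uniform variable changes the law of $(c,V,c(U))$ by at most*
$$\Pr\{P(U|V)>2^{-x}/b\}+2^{-x/2}.$$

## III. NOISELESS EQUILIBRIUM

Let $S$ be finite with law $p>0$, and let $W_k=f_k(S)$. Put $W=(W_1,\dots,W_K)$. After the message, the receivers simultaneously choose action sequences $A_k^n$ from finite alphabets, possibly with independent private randomization. Receiver $k$ minimizes $\frac1n\sum_i\mathbb E\,d_k(S_i,A_i)$, where $A_i$ is the action profile in slot $i$. The *outcome* of a Bayes–Nash equilibrium is the law of $(S_i,A_i)$ averaged over $i$. As usual in information design, the transmitter selects the equilibrium.

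Let ${\downarrow}k$ be the set of $j$ for which $W_j$ is a function of $W_k$. A law $P$ of $(S,A)$ with marginal $p$ is *obedient* if, for every $k$ and every action $b$ of receiver $k$,
$$\mathbb E_P\big[d_k(S,b,A_{-k})-d_k(S,A)\;\big|\;W_k,A_{\downarrow k}\big]\ge0 .\tag{1}$$
If ${\downarrow}k=\{k\}$ for all $k$, the obedient laws are the *Bayes correlated equilibria*. These are exactly the outcomes obtainable with a private channel to each receiver [4].

The converse below uses the following condition.

**(N)** The cost $d_k$ does not depend on $a_j$ for any $j\in{\downarrow}k$ other than $k$.

It holds for every game if no receiver's SI is a function of another's. It also holds for every SI structure if each receiver's cost depends only on the state and its own action.

**Theorem 1.** *Let the alphabets be finite, let the transmitter know the SI, and let $d_1,\dots,d_K$ be rational-valued.*

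*(a) Every obedient $P$ is achievable at rate*
$$\max_k I_P(S;W,A\mid W_k)=I_P(S;A|W)+\max_kH(W|W_k).$$

*(b) If $P$ is achievable at rate $R$, then $R\ge I_P(S;A|W)$ and $R\ge\max_kI_P(S;A_k|W_k)$. Under (N), $P$ is also obedient.*

*Proof of (b).* Since the source is memoryless,
$$\log|\mathcal M|\ge I(S^n;M|W^n)\ge I(S^n;A^n|W^n)\ge\sum_iI(S_i;A_i|W_i).$$
Convexity gives the first rate bound. The second follows in the same way with $(W_k,A_k)$ in place of $(W,A)$.

In equilibrium, $A_{k,i}$ almost surely minimizes $b\mapsto\mathbb E[d_k(S_i,b,A_{-k,i})\mid M,W_k^n]$. The actions $A_{\downarrow k,i}$ are generated from $(M,W_k^n)$ with independent randomness. Given $(M,W_k^n)$, they are therefore independent of $S_i$ and of the actions outside ${\downarrow}k$. By (N), further conditioning on $A_{\downarrow k,i}$ leaves the minimized function unchanged. The tower property now gives (1) in slot $i$. Multiplied by the probability of the conditioning event, (1) is linear in $P$, so it survives averaging and limits. □

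*Proof of (a).* Fix $\delta\in(0,1)$. The linear form of (1) has rational coefficients. Hence there is a rational law $Q$ that satisfies (1) and has
$$\textstyle\sum|Q-P|\le\tfrac{\delta}{2}\min_sp(s).$$
Its state marginal $q$ may differ from $p$, but $(1-\delta)q(s)\le(1-\delta/2)p(s)$ for all $s$.

Call $\omega=(w,a)$ a *label*. Choose $L$ so that all $LQ(\omega)$ are integers, and form a list $\omega_1,\dots,\omega_L$ in which each $\omega$ occurs $LQ(\omega)$ times. The number $L$ stays fixed as $n$ grows. Let $g$ be the largest integer such that $Lg\le(1-\delta)n$ and all $gQ(s|\omega_l)$ are integers.

*Step 1: a template.* Fix a type $t$ with $\max_s|t(s)-p(s)|\le n^{-1/3}$. We build a random sequence $Z\in T_t$ on three fixed sets of slots.

- *Groups.* There are $L$ groups of $g$ slots each. Draw a uniform permutation $\pi$ of $\{1,\dots,L\}$ and give group $l$ the label $\omega_{\pi(l)}$. Fill it with a uniformly random arrangement of $gQ(s|\omega_{\pi(l)})$ copies of each $s$. Every $f_k$ is constant on every group.
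- *Keys.* Let $b_0$ bits suffice to encode $L$ actions of any receiver. For each pair $(j,k)$ with $j\notin{\downarrow}k$, choose states $s,s'$ with $f_k(s)=f_k(s')$ and $f_j(s)\ne f_j(s')$. Draw an independent uniform key $\kappa_{jk}\in\{0,1\}^{b_0}$. Write each of its bits in two slots, as $(s,s')$ for 0 and $(s',s)$ for 1.
- *Remainder.* Fill the other slots with a fixed sequence that makes the overall type $t$.

The groups contain $Lgq(s)\le n(1-\delta/2)p(s)$ copies of $s$, whatever $\pi$ is. The keys occupy $O(1)$ slots, with a fixed composition. So the remainder exists for large $n$.

Let $e_j\in\{0,1\}^{b_0}$ encode the actions of receiver $j$ in the labels $\omega_{\pi(1)},\dots,\omega_{\pi(L)}$. Define the ciphertexts
$$c_j=e_j\oplus\bigoplus_{k:\ j\notin\downarrow k}\kappa_{jk}.$$

*Step 2: beliefs in the template.* Suppose receiver $k$ sees $f_k(Z)$, applied slot by slot, and all ciphertexts. The sequence $f_k(Z)$ reveals exactly the $w_k$-entry of each group's label and a fixed subset of the keys.

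If $j\in{\downarrow}k$, this subset contains every key used in $c_j$, so the receiver obtains $e_j$. If $j\notin{\downarrow}k$, then $c_j$ is masked by $\kappa_{jk}$, which the receiver cannot see and which enters no other ciphertext. Thus its information about $\pi$ and the arrangements is exactly the value of $(w_k,a_{\downarrow k})$ in each group's label.

Given these values, $\pi$ is uniform over the permutations consistent with them. So $\pi(l)$ is uniform over the list entries having the value observed for group $l$. Given $\pi$, each slot of that group has state law $Q(\cdot|\omega_{\pi(l)})$. Consequently, in every grouped slot, the receiver's conditional law for the state and the recommended action profile is exactly
$$Q(\,\cdot\mid w_k,a_{\downarrow k}).\tag{2}$$

*Step 3: embedding the template in the source.* We use a covering argument similar to those for channel simulation [21], arranged so that (2) remains exact.

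Given $\pi$, the number of possible fillings of the groups is $2^m$, where
$$m=n(1-\delta)H_Q(S|W,A)+O(\log n)$$
does not depend on $\pi$. Hence $\Pr\{Z=z\}\le2^{-m}$ for every $z$. Let $t_k$ be the image of $t$ under $f_k$, and put
$$N=\big\lceil2^{n\delta-m}|T_t|\big\rceil,\qquad B=\big\lceil2^{n\delta}N/\min_k|T_{t_k}|\big\rceil .$$
Draw independent uniform permutations $\tau_1,\dots,\tau_N$ of the $n$ slots. Assign each index $h\le N$ independently to one of $B$ bins, uniformly.

For $z\in T_t$, define $\lambda(z)=\sum_h\Pr\{\tau_hZ=z\mid\tau_h\}$. Then $2^m\lambda(z)$ is a sum of independent $[0,1]$-valued variables, with mean $2^mN/|T_t|\ge2^{n\delta}$. By Chernoff's bound,
$$\lambda(z)\le(1+\delta)N/|T_t|\quad\text{for all }z\in T_t,\tag{3}$$
except with probability at most $|T_t|\exp(-\delta^22^{n\delta}/3)\to0$.

The sequence $f_k(Z)$ is determined by $(\pi,\kappa)$, so it has at most $c_0$ possible values, with $c_0$ independent of $n$. Call $h$ *good* if, for every $k$, no possible value of $\tau_hf_k(Z)$ is a possible value of $\tau_{h'}f_k(Z)$ for another index $h'$ in the same bin. A random permutation of a sequence of type $t_k$ is uniform on $T_{t_k}$. So a given index fails to be good with probability at most
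$$\sum_k\frac{Nc_0^2}{B|T_{t_k}|}\le Kc_0^2\,2^{-n\delta}.$$
For large $n$ we can thus fix, for each $t$, permutations and bins such that (3) holds and at least $(1-\delta)N$ indices are good.

On observing $S^n=z\in T_t$, the encoder selects each triple $(h,\pi_0,\kappa_0)$ with $h$ good with probability
$$\frac{|T_t|}{(1+\delta)N}\,\Pr\{\pi=\pi_0,\ \kappa=\kappa_0,\ \tau_hZ=z\}.$$
By (3), these numbers sum to at most one. The encoder sends $t$, the bin of $h$, and the ciphertexts computed from $(\pi_0,\kappa_0)$. If no triple is selected, or if the type of $S^n$ is outside the range of Step 1, it sends a null symbol.

Given its type, $S^n$ is uniform on $T_t$. So, given $t$, each good $h$ is selected with probability $1/((1+\delta)N)$. Given $(t,h)$, the triple $(\pi_0,\kappa_0,\tau_h^{-1}S^n)$ has exactly the law of $(\pi,\kappa,Z)$.

*Step 4: equilibrium and rate.* After a non-null message, every receiver identifies $h$ with certainty from the bin and its SI, because $h$ is good. The continuation game therefore splits into disjoint games indexed by $(t,h)$. Each is the template game with its slots permuted.

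In each grouped slot, let every receiver play its recommendation. By (1) for $Q$ and (2), this is a best response. In each other slot, and in each slot after the null symbol, choose any equilibrium of the finite Bayesian game for that slot. Costs are additive over slots, so together these strategies form an exact equilibrium.

A non-null message has probability at least $(1-\delta)/(1+\delta)-o(1)$. A fraction $1-\delta-o(1)$ of the slots is then grouped, and each grouped slot has law $Q$. So the outcome is within $O(\delta)+o(1)$ of $P$.

The type and ciphertexts take $O(\log n)$ bits. The rate is therefore at most the positive part of
$$H(S)-(1-\delta)H_Q(S|W,A)-\min_kH(W_k)+2\delta,$$
plus $o(1)$. As $\delta\to0$, this tends to $\max_k[I_P(S;W,A)-H(W_k)]=\max_kI_P(S;W,A|W_k)$. □

**Corollary 1.** *Assume the hypotheses of Theorem 1 and (N), and let $R\ge\max_kH(S|W_k)$. The outcomes achievable at rate $R$ are exactly the obedient laws. For any transmitter cost $d_0$, the limiting equilibrium cost is the value of the linear program*
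$$\min\{\mathbb E_P\,d_0(S,A):\ P\text{ obedient}\}.$$

This follows because $I_P(S;W,A|W_k)\le H(S|W_k)$.

**Remark 1.** The threshold cannot be lowered uniformly over games. If every receiver wants to name the state, Theorem 1(b) shows that full disclosure needs exactly this rate. For an individual outcome, Theorem 1 determines the least rate to within $\max_kH(W|W_k)$, which does not depend on the game.

**Remark 2.** Suppose each $d_k$ depends only on $(s,a_k)$, and $P$ satisfies (1) strictly for $b\ne A_k$. Then $Q$ can be chosen with the same support and the same property. Every equilibrium of the resulting codes has limiting outcome $P$, so equilibrium selection plays no role.

We next show that knowledge of the SI is essential. Say that receiver $k$ is *told everything* if $\frac1n\sum_i\mathbb E\|\beta_{k,i}-\delta_{S_i}\|\to0$, where $\delta_s$ is the point mass at $s$. Say that it is *told nothing* if the same holds with $P_{S|W_k}(\cdot|W_{k,i})$ in place of $\delta_{S_i}$.

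**Theorem 2.** *Let the alphabets be finite, let each pair $(S,W_k)$ have full support, and let the transmitter observe only $S^n$. Let $F$ be a nonempty proper set of receivers. At unlimited rate, $F$ can be told everything and the others nothing if*
$$\min_{k\in F}I(S;W_k)>\max_{j\notin F}I(S;W_j),$$
*and only if this holds with $\ge$.*

*Proof.* For sufficiency, bin $S^n$ at random, at a rate strictly between $\max_{k\in F}H(S|W_k)$ and $\min_{j\notin F}H(S|W_j)$. The receivers in $F$ decode by the Slepian–Wolf theorem. For $j\notin F$, apply Fact 2 with $V=(W_j^n,S_i)$ and $x=\sqrt n$. The slots other than $i$ supply enough entropy, so the bin is asymptotically independent of $V$, uniformly in $i$. By Fact 1, receiver $j$ is told nothing. Averaging gives one binning that serves all receivers.

For necessity, let $k\in F$. Then $H(S^n|M,W_k^n)\le\sum_i\mathbb EH(\beta_{k,i})=o(n)$, so
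$$H(S^n|M)\le nI(S;W_k)+o(n).$$
Let $j\notin F$, and put $\eta_i=\Pr\{S_i\in\cdot\mid M,W_j^{n\setminus i}\}$. Bayes' rule gives $\beta_{j,i}(s)\propto\eta_i(s)P(W_{j,i}|s)$. By full support this relation has a continuous inverse, so $\frac1n\sum_i\mathbb E\|\eta_i-p\|\to0$. Therefore
$$H(S^n|M)\ge I(S^n;W_j^n|M)\ge\sum_iH(W_{j,i}|M,W_j^{n\setminus i})-nH(W_j|S)=nI(S;W_j)-o(n).$$
Comparing the two bounds completes the proof. □

**Remark 3.** If the transmitter knows the SI and no receiver's SI is a function of another's, every set $F$ is possible. Apply (2) with zero costs, taking $A_k=S$ for $k\in F$ and $A_k$ constant otherwise.

## IV. STRATEGIC HEEGARD–BERGER PROBLEM

Now the transmitter observes only $S^n$, and $S-W_K-\dots-W_1$ is a Markov chain. We may let $W_k$ include $W_1,\dots,W_{k-1}$, since this changes no belief. We assume $I(S;W_k|W_{k-1})>0$ for $k\ge2$. Otherwise two receivers always hold equal beliefs and can be merged.

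The *belief law* of a code is the law of $(S_i,\beta_{1,i},\dots,\beta_{K,i})$ averaged over $i$. Limits of belief laws are weak limits.

**Theorem 3.** *For finite alphabets and degraded SI as above, the achievable pairs of rate and belief law form the closure of the following set. Take finite-valued $U_1,\dots,U_K$ with $U_{\le K}-S-W_K$ a Markov chain. Take the law of $(S,\beta_1,\dots,\beta_K)$, where $\beta_k=\Pr\{S\in\cdot\mid U_{\le k},W_k\}$, together with any rate*
$$R\ge\sum_{k=1}^KI(S;U_k\mid U_{<k},W_k).\tag{4}$$

The next lemma supplies the codes, both here and in the Gaussian case. Its proof uses the random binning method of [18].

**Lemma 1.** *Let $S$ and the nested $W_k$ be finite-valued or Euclidean. Let $U_1,\dots,U_K$ be finite-valued, with $U_{\le K}-S-W_K$ a Markov chain and*
$$I(U_k;W_k\mid U_{<k},W_{k-1})>0\qquad(k\ge2).\tag{5}$$
*Let (4) hold strictly. For large $n$ there are a finite-valued seed $\Theta$ independent of $(S^n,W_K^n)$, and sequences $U_{\le K}^n$ and a message $M$ of rate at most $R$, both generated from $(S^n,\Theta)$, with the following properties for some $\epsilon_n\to0$.*

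*The law of $(S^n,W_K^n,U^n_{\le K})$ is within $\epsilon_n$ of the i.i.d. law. For all $k$, all $i$ and all $|\varphi|\le1$,*
$$\mathbb E\big|\,\mathbb E[\varphi(S_i)\mid\Theta,M,W_k^n]-\varphi_k(U_{\le k,i},W_{k,i})\big|\le\epsilon_n,\tag{6}$$
*where $\varphi_k(u,w)=\mathbb E[\varphi(S)\mid U_{\le k}=u,W_k=w]$.*

*Proof.* Choose $\rho_k$ slightly above $H(U_k|U_{<k},W_k)$. By (5), we can keep $\rho_k<H(U_k|U_{<k},W_{k-1})$ for $k\ge2$. Choose $\rho_k'$ slightly below $H(U_k|U_{<k},S)$, or zero if that entropy vanishes. Then $\sum_k(\rho_k-\rho_k')<R$.

First generate $U^n_{\le K}$ from $S^n$ memorylessly. Bin each $U_k^n$ at random into an index $B_k=(F_k,M_k)$, whose two parts have rates $\rho_k'$ and $\rho_k-\rho_k'$. Let $\mathcal C$ denote the binning maps. Three properties hold.

(i) By the Slepian–Wolf theorem, receiver $k$ recovers $U_{\le k}^n$ from $(\mathcal C,B_{\le k},W_k^n)$ with probability tending to one.

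(ii) Apply Fact 2 to $F_K,\dots,F_1$ in turn, with $V=(S^n,U_{<k}^n)$ for $F_k$. This shows that $F=F_{\le K}$ is asymptotically uniform and independent of $(\mathcal C,S^n)$.

(iii) For $l\ge2$, take $V=(U_{<l}^n,W_{l-1}^n,S_i)$. The probability $P(U_l^n|V)$ factors over slots, and the factor for slot $i$ is at most one. By the law of large numbers for the other slots and Fact 2, $B_l$ is asymptotically uniform and independent of $(\mathcal C,V)$, uniformly in $i$.

Apply (iii) for $l=K,\dots,k+1$ in turn. Replacing $B_{>k}$ by independent uniform variables then changes the law of $(S_i,\mathcal C,B_{\le K},U_{\le k}^n,W_k^n)$ by $o(1)$. After this replacement, the conditional mean of $\varphi(S_i)$ given the other variables is exactly $\varphi_k(U_{\le k,i},W_{k,i})$. By Fact 1, the same holds before the replacement up to $o(1)$ in $L^1$.

By (i), this value coincides with high probability with a function of $(\mathcal C,B_{\le K},W_k^n)$. Conditioning on those variables gives (6) for this experiment, with $\Theta=(\mathcal C,F)$ and $M=M_{\le K}$.

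In the actual scheme, draw $F$ uniformly and independently of $\mathcal C$ and the source. The encoder draws $U_{\le K}^n$ from its conditional law given $(S^n,\mathcal C,F)$ in the first experiment, arbitrarily where this law is undefined, and sends $M$. By (ii), the two joint laws differ by $o(1)$. Fact 1 transfers (6). □

*Removing the seed.* Each value of $\Theta$ defines an ordinary code. By Carathéodory's theorem, any $D$ performance measures averaged over $\Theta$ are reproduced by a mixture of $D+1$ such codes. The transmitter can draw one of them and announce its index, at a cost of $O(1)$ bits.

*Proof of Theorem 3.* For achievability, we first enforce (5). For each $k\ge2$, with probability $\epsilon$, replace the given variables by $U_k=S$ and constants in all other layers. Make this choice independently of the source, and record it in $U_1$. The left side of (5) is then at least $\epsilon I(S;W_k|W_{k-1})>0$. The rate and belief law change by $O(\epsilon)$.

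Apply Lemma 1 to indicator functions. The belief law, with the seed public, converges to the desired one. Remove the seed while preserving the means of finitely many continuous test functions. A diagonal argument finishes this direction.

For the converse, let $J$ be uniform on $\{1,\dots,n\}$ and independent of everything else. Set
$$S=S_J,\qquad W_k=W_{k,J},\qquad U_k=(J,M,W_k^{n\setminus J}).$$
The Markov condition holds, $U_k$ determines $U_{<k}$, and $\beta_k=\beta_{k,J}$. Write $W_{K+1}=S$. Since $M-S^n-W_K^n-\dots-W_1^n$ is a Markov chain,
$$\log|\mathcal M|\ge I(M;S^n|W_1^n)=\sum_{k=1}^KI(M;W_{k+1}^n|W_k^n).$$
Memorylessness bounds the $k$th term below by
$$\sum_iI(M,W_k^{n\setminus i};W_{k+1,i}\mid W_{k,i})=nI(U_k;W_{k+1}|W_k).$$
Finally, $I(U_k;W_{k+1}|W_k)=I(S;U_k|W_k)-I(S;U_k|W_{k+1})$ for $k<K$. Summing over $k$ gives (4). □

**Remark 4.** Theorem 3 determines the equilibrium cost whenever the transmitter's cost is a continuous function of the state and the beliefs, as it is for squared-error receivers. An adversary's least expected distortion is also continuous in its belief. The theorem therefore covers the secrecy problem of [16] for degraded SI, whichever party is better informed.

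**Quadratic-Gaussian Setting:** Let $S\sim\mathcal N(0,\Sigma)$ with $\Sigma\succ0$. Let $W_k=H_kS+N_k$, with independent standard Gaussian noises. Receiver $k$ estimates $X_k=\xi_k^\top S$ under squared error, so it plays its conditional mean $\hat X_k$. The transmitter's bias for this receiver is $\theta_k=\zeta_k^\top S$.

Define the error matrices $E_k=\frac1n\sum_i\mathbb E\operatorname{Cov}(S_i|M,W_k^n)$. By orthogonality, the transmitter's cost is
$$\frac1n\sum_{k,i}\mathbb E(X_{k,i}+\theta_{k,i}-\hat X_{k,i})^2=\sum_k\big(\zeta_k^\top\Sigma\zeta_k+\operatorname{tr}V_kE_k\big),\tag{7}$$
where $V_k=\xi_k\xi_k^\top+\xi_k\zeta_k^\top+\zeta_k\xi_k^\top$. The matrix $V_k$ is indefinite in general, so upper bounds on $E_k$ do not determine the cost.

Let $D^{SI}(R)$ be the least achievable cost. Let $D^{RSI}(R)$ be the same when the transmitter also observes all $W_k^n$. For $R=\infty$ we allow real-valued messages.

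Put $\Gamma_k=H_k^\top H_k$ and $\Gamma_0=0$. The SI is *ordered* if $\Gamma_1\preceq\dots\preceq\Gamma_K$. We take these matrices to be distinct, merging receivers and adding their $V_k$ if necessary. Set $G_k=(\Gamma_k-\Gamma_{k-1})^{1/2}$, $E_0=\Sigma$, and
$$\Phi_k=E_{k-1}-E_{k-1}G_k(I+G_kE_{k-1}G_k)^{-1}G_kE_{k-1}.$$
When $E_{k-1}\succ0$, this equals $(E_{k-1}^{-1}+G_k^2)^{-1}$.

**Theorem 4.** *In the Q-G setting with ordered SI unknown to the transmitter, $(E_1,\dots,E_K)$ is achievable at rate $R<\infty$ if and only if*
$$0\prec E_k\preceq\Phi_k\quad\text{for all }k,\qquad \rho(E):=\frac12\sum_k\log\frac{\det\Phi_k}{\det E_k}\le R.\tag{8}$$
*This set is convex, and $D^{SI}(R)$ is the minimum of (7) over it. The cost $D^{SI}(\infty)$ is the value of the semidefinite program that minimizes (7) subject to $0\preceq E_k\preceq\Phi_k$.*

*Proof.* By sufficiency, $E_k$ depends on the SI only through $\Gamma_k$. We may therefore take $W_k=(Z_1,\dots,Z_k)$, where $Z_l=G_lS+N_l'$ with independent standard noises.

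*Converse.* Receiver $k$ can form the estimate of receiver $k-1$ and update it linearly with $Z_{k,i}$, using the Kalman gain for prior covariance $E_{k-1}$ in every slot. The resulting average error matrix is $\Phi_k$, so $E_k\preceq\Phi_k$. For $k=1$, start from the prior mean. Next,
$$I(S^n;M|W_1^n)=h(S^n|W_1^n)-h(S^n|M,W_K^n)-\sum_{k\ge2}I(S^n;Z_k^n|M,W_{k-1}^n).$$
Gaussian maximum entropy and concavity of $\log\det$ give
$$\frac1nI(S^n;M|W_1^n)\ge\frac12\log\frac{\det\Phi_1}{\det E_K}-\frac12\sum_{k\ge2}\log\det(I+G_kE_{k-1}G_k).\tag{9}$$
The right side equals $\rho(E)$, because $\det(I+G_kE_{k-1}G_k)=\det E_{k-1}/\det\Phi_k$. The left side is at most the rate.

At bounded rate, (9) keeps $\det E_K$ away from zero. Since $E_K\preceq E_k\preceq\Sigma$, conditions (8) pass to limits.

*Achievability.* Let $J_k=E_k^{-1}-\Phi_k^{-1}\succeq0$, and let
$$\tilde U_k=(J_k+\epsilon I)^{1/2}S+N_k'',$$
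with fresh standard noises. Then
$$\operatorname{Cov}(S|\tilde U_{\le k},W_k)=(E_k^{-1}+k\epsilon I)^{-1}.$$
The right side of (4) for these variables tends to $\rho(E)$ as $\epsilon\to0$. Condition (5) holds because $J_k+\epsilon I$ is invertible and $G_k\ne0$ for $k\ge2$.

Quantize each $\tilde U_k$ with increasingly fine finite partitions. The error matrices converge by martingale convergence. Each quantity in (4) and (5) is a difference of two finite mutual informations, both of which converge monotonically. So Lemma 1 applies to a fine enough quantization.

For a vector $v$, apply (6) to a bounded truncation of $v^\top S$. The minimum mean-squared error of the truncation converges to its single-letter value. Truncation changes the square root of any such error by at most the $L^2$ truncation error, uniformly in the code. Hence $v^\top E_kv$ converges as well, for every $v$. Remove the seed, refine the quantizers, and let $\epsilon\to0$.

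*Convexity.* The right side of (9) is convex in $E$. By a Schur complement, $E_k\preceq\Phi_k$ is equivalent to
$$\begin{pmatrix}E_{k-1}-E_k&E_{k-1}G_k\\G_kE_{k-1}&I+G_kE_{k-1}G_k\end{pmatrix}\succeq0 .$$
The set $\{0\preceq E_k\preceq\Phi_k\}$ is thus compact and convex. It contains the positive definite point given by an empty message, so its positive definite points are dense in it. This proves the statement for $R=\infty$. □

The program has the same form as that for sequential rate-distortion [20], with the quality of the SI in the role of time.

For comparison, we record the cost when the SI is known. The single-receiver optimum below is Tamura's [19], and the encryption is in the spirit of [11]–[13].

**Lemma 2.** *In the Q-G setting with independent SI noises, put $\Sigma_k=\operatorname{Cov}(S|W_k)$. Then $D^{RSI}(\infty)$ is the minimum of (7) under the separate constraints $0\preceq E_k\preceq\Sigma_k$.*

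*Proof.* The constraints are necessary, since receiver $k$ can ignore the message. The minimum is attained at $E_k=\Sigma_k^{1/2}\Pi_k\Sigma_k^{1/2}$, where $\Pi_k$ projects onto the negative eigenspace of $\Sigma_k^{1/2}V_k\Sigma_k^{1/2}$. This error matrix results from privately disclosing $(I-\Pi_k)\Sigma_k^{-1/2}S$ to receiver $k$.

Publish $S_1$, the state in the first slot. The noise $N_{k,1}$ is then known to the transmitter and to receiver $k$ alone. It yields an infinite sequence of fair bits, which serves as a one-time pad for that receiver's disclosures in all other slots. The loss is $O(1/n)$. □

**Corollary 2.** *Let $X$ and $\theta$ be independent Gaussians with variances $1$ and $r>0$. Let two receivers estimate $X$, with the same bias $\theta$ for both. Let $W_k=\sqrt{\gamma_k}X+N_k$, with independent noises and $0\le\gamma_1<\gamma_2$. Then $D^{RSI}(R)<D^{SI}(R)$ for $R=\infty$ and for all large finite $R$.*

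*Proof.* Here $V_k=\left(\begin{smallmatrix}1&1\\1&0\end{smallmatrix}\right)$ and $\Sigma_k=\operatorname{diag}(v_k,r)$, where $v_k=1/(1+\gamma_k)$. Since $\det V_k<0$, the minimizer in Lemma 2 is unique and has rank one. Its kernel is spanned by the eigenvector $(1,\alpha_k)^\top$ of $V_k\Sigma_k$ with positive eigenvalue, and $r\alpha_k^2=v_k(1-\alpha_k)$. Thus $\alpha_1\ne\alpha_2$.

Theorem 4 requires $E_2\preceq E_1$, which fails for rank-one matrices with different kernels. Compactness gives $D^{RSI}(\infty)<D^{SI}(\infty)$. Quantizing the message of Lemma 2 and using martingale convergence extends the inequality to large finite rates. □

So the no-loss theorems of [1] fail with two receivers, even if these differ only in the precision of their SI.

## V. NOISY EQUILIBRIUM

Replace the message by an additive Gaussian channel, used once per source symbol. Its noise has variance $\sigma^2>0$, and its input has average power at most $P_T>0$. All receivers see the same output $Y^n$. Put $C=\frac12\log(1+P_T/\sigma^2)$.

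An *uncoded* strategy sends $u^\top S_i$ in slot $i$, where $u^\top\Sigma u\le P_T$. Its error matrices are
$$E_k=(\Sigma^{-1}+\Gamma_k+uu^\top/\sigma^2)^{-1}.\tag{10}$$

**Theorem 5.** *In the Q-G setting with ordered SI unknown to the transmitter, the infimum of the cost over all block lengths is $D^{SI}(C)$. The uncoded strategy $u$ attains it if and only if, with $E_k$ as in (10), there is $\nu\ge0$ such that:*

1. *$\Psi_j:=\nu E_j-\sum_{k\ge j}E_kV_kE_k\succeq0$ for every $j$;*
2. *$\Psi_1u=0$;*
3. *either $\nu=0$, or both $u^\top\Sigma u=P_T$ and $H_1\Sigma u=0$.*

*Proof.* The converse of Theorem 4 applies with $M=Y^n$, since $I(S^n;Y^n|W_1^n)\le I(S^n;Y^n)\le nC$.

For achievability, send a message of rate below $C$ with a channel code of vanishing maximal error probability. Given $M$, the output is independent of the source and the SI. Also, $M$ equals a function of $Y^n$ with probability tending to one. The conditional means of bounded functions of $S_i$ are therefore asymptotically unchanged, and truncation gives the same limiting error matrices. The function $D^{SI}$ is convex, hence continuous at $C>0$. This proves the first statement.

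The empty message has $\rho=0<C$, so Slater's condition holds. A feasible point is therefore optimal if and only if, for some $\nu\ge0$ with $\nu(C-\rho)=0$, it minimizes
$$\textstyle\sum_k\operatorname{tr}V_kE_k+2\nu(\ln2)\rho(E)$$
over $\{0\prec E_k\preceq\Phi_k\}$. By convexity, the first-order condition is necessary and sufficient for this.

We express that condition in the smooth coordinates $J_k=E_k^{-1}-\Phi_k^{-1}$, which range over a product of semidefinite cones. In them,
$$E_k^{-1}=\Sigma^{-1}+\Gamma_k+J_1+\dots+J_k.$$
The gradient with respect to $J_j$ is
$$-\sum_{k\ge j}E_kV_kE_k+\nu\Big(\sum_{k\ge j}E_k-\sum_{k>j}\Phi_k\Big).$$
At the uncoded point, $J_1=uu^\top/\sigma^2$, while $J_k=0$ and $\Phi_k=E_k$ for $k\ge2$. So the gradient is $\Psi_j$, and the first-order condition amounts to items 1 and 2.

At this point, $\rho=I(S;Y|W_1)=I(S;Y)-I(Y;W_1)$. This equals $C$ exactly when the full power is used and $H_1\Sigma u=0$, which gives item 3. □

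**Remark 5.** Item 3 is the network form of the matching condition in [1]. It requires the transmitted signal to be uncorrelated only with the SI of the least informed receiver. Item 1 for $j\ge2$ says that the transmitter would not profit from a further layer addressed to receivers $j,\dots,K$.

## VI. DISCUSSION

With several receivers, side information determines who can be told what. For finite sources with rational costs, a transmitter that knows mutually non-nested SI can turn one public channel into private ones, at no more than the rate of full disclosure. A transmitter facing unknown degraded SI can address only nested audiences, and Theorems 3 and 4 give the exact cost in rate of doing so.

Three questions remain open. For known, non-nested SI, Theorem 1 bounds the least rate of an individual outcome but does not always determine it. Without condition (N), it provides achievability only. For unknown SI that is not degraded, Theorem 2 treats only all-or-nothing disclosure, and it leaves the case of equal mutual informations undecided.
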